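# Sharp Laws for the Effect of Task Diversity on the In-Context Learning Plateau

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers trained for in-context learning (ICL) spend a long time on a loss plateau, and mixing the training tasks shortens it. Kwon et al. (2026) modeled this effect with a mixture of two low-rank Gaussians. For one linear attention head with identity initialization and infinite prompts, they derived under an ansatz a reduction in training time of up to 17%. We remove the ansatz and compute the convergence time up to a bounded error, for any number of subspaces in any position and for finite, noisy prompts. The best speedup from $K$ subspaces of equal rank is determined exactly and grows like $2K/\log K$. We then compute the plateau length of softmax transformers of any depth, with all weights trained from a small Gaussian initialization and with nonlinear tasks allowed. For large head dimension, it is inversely proportional to the Frobenius norm of the task covariance, and the best speedup is $\sqrt K$. Finally, we give a setting in which training on a mixture finishes before training on either component leaves its plateau.

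## 1 Introduction

A transformer performs in-context learning when it infers a task from examples in its prompt, with its weights held fixed. Regression on synthetic function classes is a standard way to study this ability [Ga22]. In such experiments, the training loss typically stays flat for a long time and then falls abruptly. Kim et al. [Ki25] observed that this plateau is shorter when several function classes are trained together, and they attributed the effect to structure shared by the classes.

Kwon et al. [Kw26] proposed a model for this observation in which task vectors are drawn from overlapping low-dimensional subspaces. Their main optimization results (Results 1 and 2) compare a mixture of two subspaces with an isotropic distribution on their sum. If a fraction $\kappa$ of the dimensions is shared, they find that the ratio of the training times is approximately $(1+\kappa)/(1+\sqrt\kappa)$, which is at least $0.828$. The derivation uses an ansatz on the dynamics. It covers two tasks, infinite prompts and one linear head started at a multiple of the identity, and the evidence for softmax transformers is experimental. It also does not compare the mixture with its own components, which is the comparison made in [Ki25].

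Several other works study related plateaus. Zhang et al. [Zh25] estimate plateau lengths for linear attention with isotropic tasks, using an ansatz when keys and queries are separate. Zucchet et al. [Zu25] linearize a toy attention model and find that anisotropic data shortens its plateau. A Frobenius-type signal strength appears in both. Kumar and Haupt [KH25] show that homogeneous networks with small weights follow a rescaled flow that can blow up in finite time. Chen and Luo [CL25] prove blow-up for the effective dynamics of a small-weight transformer, and Rawal and DeWeese [RD26] study escape times of deep feedforward networks. We build on this viewpoint and on the reduced dynamics of [Kw26, Zh25]. Our results are the following.

> **Summary of Contributions**
>
> - **Exact Convergence Time (Section 3).** In the model of [Kw26], we find the time at which each direction is learned, with no ansatz, for every symmetric distribution of task vectors. Every uneven spectrum accelerates training, and we determine the optimal acceleration. With a linear readout added, a mixture can also beat each of its components by an arbitrarily large factor.
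> - **Deep Softmax Transformers (Section 4).** We compute the plateau length for any depth and number of heads, with MLP layers, Gaussian initialization and nonlinear tasks. A single softmax head is exceptional: at initialization scale $\alpha$, its plateau has order $\alpha^{-2}$ rather than $\alpha^{-1}$.

| Model and initialization | Time measured | Best ratio of times |
|---|---|---|
| One linear head, identity, $K=2$, ansatz [Kw26] | convergence | $0.828$ |
| One linear head, identity (Theorem 2) | convergence | $\sim\log K/(2K)$ |
| One softmax head, identity (Theorem 5) | plateau | $1/K$ |
| Deep multi-head, Gaussian (Theorem 5) | plateau | $1/\sqrt K$ |

**Notation.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Bold letters denote blocks of attention weights. The positive constants $c,C$ may change from line to line.

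## 2 Background and Problem Setup

### 2.1 In-Context Learning Setup

Draw a random function $f$, inputs $x_i\sim\mathcal N(0,I_d)$ and noise $\xi_i\sim\mathcal N(0,\sigma^2)$, all independent, and set $y_i=f(x_i)+\xi_i$. The prompt consists of the tokens $z_i=(x_i,y_i)$ for $i\in[n]$ and the query $z_{n+1}=(x_{n+1},0)$, where $n\ge2$. A model $g_\theta$ is trained by gradient flow (GF):
$$\dot\theta=-\nabla\mathcal L(\theta),\qquad \mathcal L(\theta)=\tfrac12\,\mathbb E\,(y_{n+1}-g_\theta)^2,\qquad\theta(0)=\alpha\bar\theta .$$
This is the flow of [Kw26] with time constant $\tau=1$.

Throughout, we assume that $f$ and $-f$ have the same law, that $\mathbb E_xf(x)=0$ almost surely, and that $y_1$ has moments of all orders. Examples include linear tasks $f(x)=w^\top x$ with symmetric $w$, centered LeakyReLU tasks with a random sign, and mixtures of these. Define
$$w_f=\mathbb E_x[f(x)x],\qquad\Sigma=\mathbb E[w_fw_f^\top],\qquad M=\mathbb E\,y_1^2 .$$
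We assume that $\Sigma$ has rank $q\ge1$, and we denote its eigenvalues by $\sigma_1\ge\dots\ge\sigma_d$.

### 2.2 Linear and Softmax Transformers

A head $h$ has weights $W_{Q,h},W_{K,h}\in\mathbb R^{(d+1)\times m}$ and $W_{V,h}\in\mathbb R^{(d+1)\times(d+1)}$. An attention layer updates every token by
$$z_i\leftarrow z_i+\sum_h\sum_{j=1}^na^h_{ij}\,W_{V,h}^\top z_j .$$
Given the scores $z_i^\top W_{Q,h}W_{K,h}^\top z_j$, *linear* attention takes $a^h_{ij}$ to be the score divided by $n$, and *softmax* attention takes the softmax over $j\in[n]$. An MLP layer updates $z_i\leftarrow z_i+W_2\psi(W_1z_i)$. Here $\psi$ is smooth, $\psi(0)=0$, and each derivative of $\psi$ has polynomial growth, as for GELU.

A *transformer* is any finite sequence of these layers that uses one type of attention and has $N\ge1$ heads in total. Its output is the last coordinate of the query token. The *single-head model* has one head and no MLP. With linear attention and $m=d+1$, it is the model of [Kw26].

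For each head, let $\mathbf Q$ and $\mathbf K$ be the first $d$ rows of $W_Q$ and $W_K$, let $\mathbf k^\top$ be the last row of $W_K$, and let $\nu=(\mathbf u,v)\in\mathbb R^d\times\mathbb R$ be the last column of $W_V$. We use two initializations.

- **Identity** (single-head model, as in [Kw26]): $m=d+1$, $W_Q=W_K=\alpha I$ and $W_V=\alpha\sqrt q\,I$.
- **Gaussian:** all entries of $\bar\theta$ are independent $\mathcal N(0,1)$ variables.

A rotation of the inputs can be absorbed by an isometry of the weights that preserves either initialization. We therefore take $\Sigma$ to be diagonal.

### 2.3 Training Task Diversity

**Definition 1 (Task Diversity).** Let $P_1,\dots,P_K$ be the orthogonal projectors onto subspaces of dimensions $r_1,\dots,r_K$. Let $P$ project onto their sum, which has dimension $q$. Tasks are linear, and $w$ is drawn as follows.

1. **With diversity:** $w\sim\sum_k\pi_k\,\mathcal N(0,P_k/r_k)$, where the weights $\pi_k>0$ sum to one.
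2. **Without diversity:** $w\sim\mathcal N(0,P/q)$.

Both cases have $\operatorname{Tr}\Sigma=1$ and the same range of $\Sigma$. This is the comparison of [Kw26], with arbitrary subspaces and weights. We call a mixture a *shared-core mixture* if its weights and ranks are equal and its subspaces contain a common core of dimension $n_{\rm over}=\kappa q$, outside of which they are mutually orthogonal. Results 1 and 2 of [Kw26] concern shared-core mixtures with $K=2$.

## 3 Task Diversity Accelerates Convergence by an Unbounded Factor

This section treats linear tasks and the single-head linear model with identity initialization. Section 3.1 reduces the dynamics, Section 3.2 gives the convergence time and the optimal speedup, and Section 3.3 compares a mixture with its components. The proofs are in Appendix A.

### 3.1 Gradient Flow with Finite Prompts

We start with the finite-prompt, noisy form of Proposition 1 and Lemma 1 of [Kw26].

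**Proposition 1.** Let $\gamma_i=\sigma_i+(\sigma_i+M)/n$. Along GF, $\mathbf u=0$, $\mathbf k=\alpha e_{d+1}$ and $\mathbf Q=\mathbf K=[\operatorname{diag}(\sqrt{a_i}),0]$, where $a_i(0)=\alpha^2$ and
$$\dot a_i=2va_iR_i,\qquad\dot v=\sum_{i=1}^da_iR_i,\qquad R_i=\sigma_i-\gamma_i\beta_i,\qquad\beta_i=va_i .\tag{1}$$
Moreover,
$$\mathcal L=\frac M2-\sum_{i=1}^d\Big(\sigma_i\beta_i-\frac{\gamma_i\beta_i^2}2\Big),\qquad v^2=\sum_{i\le q}a_i-\sum_{i>q}(\alpha^2-a_i).\tag{2}$$

The optimal gain in direction $i\le q$ is thus $\beta_i^\star=\sigma_i/\gamma_i$. Theorems 1 and 2 also hold for the infinite-prompt system of [Kw26], which is (1) with $\gamma_i=\sigma_i$.

### 3.2 Main Result: Exact Convergence Time and Optimal Speedup

Let $\sigma_{(1)}>\dots>\sigma_{(J)}$ be the distinct positive eigenvalues of $\Sigma$, and let $I_j=\{i:\sigma_i\ge\sigma_{(j)}\}$. Define $t_j(\delta)$ as the first time at which $|\beta_i/\beta_i^\star-1|\le\delta$ for all $i\in I_j$. The *convergence time* is $t_J(\delta)$.

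**Theorem 1 (Convergence Time).** Fix $\delta\in(0,\frac12]$. For all sufficiently small $\alpha$ and every $j\in[J]$,
$$t_j(\delta)=\frac{T(\Sigma)}\alpha+\log\frac1\alpha\,\sum_{l<j}\frac1{v_l}\Big(\frac1{\sigma_{(l+1)}}-\frac1{\sigma_{(l)}}\Big)+O\Big(\log\frac1\delta\Big),$$
where
$$T(\Sigma)=\int_0^\infty\Big(\sum_{i\le q}e^{2\sigma_is}\Big)^{-1/2}ds,\qquad v_l=\Big(\sum_{i\in I_l}\beta_i^\star\Big)^{1/3}.$$
The implied constant does not depend on $\alpha$ or $\delta$.

Training therefore has one long plateau, after which the directions are learned in order of signal strength at logarithmic intervals. In the setting of [Kw26], the second stage lasts $r\,n_{\rm over}^{-1/3}\log(1/\alpha)+O(\log(1/\delta))$, where $r$ is the rank of each subspace. Their Result 1 brackets this duration between two expressions. Theorem 1 shows that the upper one has the correct coefficient of $\log(1/\alpha)$.

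Since $T(P/q)=\sqrt q$, the ratio of the convergence times with and without diversity tends, as $\alpha\to0$, to
$$\rho_{\rm lin}(\Sigma)=T(\Sigma)/\sqrt q .$$
For matrices of equal rank and trace, we say that $\Sigma$ *strictly majorizes* $\Sigma'$ if their spectra differ and $\sum_{i\le j}\sigma_i\ge\sum_{i\le j}\sigma_i'$ for all $j$.

**Theorem 2 (Sharp Acceleration).** Let $\operatorname{Tr}\Sigma=1$.

1. **Strict acceleration.** If $\Sigma$ strictly majorizes $\Sigma'$, then $\rho_{\rm lin}(\Sigma)<\rho_{\rm lin}(\Sigma')$. In particular, $\rho_{\rm lin}(\Sigma)<1$ unless $\Sigma=P/q$.
2. **Optimal diversity.** Over all mixtures of $K\ge2$ subspaces of equal rank, in all dimensions,
$$\inf\rho_{\rm lin}=\frac{\operatorname{arcsinh}\sqrt{K-1}}{\sqrt{K(K-1)}}=(1+o(1))\frac{\log K}{2K}.$$
3. **Shared-core mixtures.** These satisfy
$$\rho_{\rm lin}=\big(1+(K-1)\kappa\big)\int_0^\infty\big(\kappa e^{2Ks}+(1-\kappa)e^{2s}\big)^{-1/2}ds .$$
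For $K=2$ this equals $(1+\kappa)/(1+\sqrt\kappa)$. With a one-dimensional core and rank $1+\lceil\log K\rceil$, it equals $(1+o(1))\log K/(2K)$ as $K\to\infty$.

Part 3 proves the formula predicted in [Kw26] and shows that their geometry is asymptotically optimal for many tasks. Already for $K=2$, general principal angles raise the supremal reduction in training time from 17% to about 38%.

### 3.3 A Mixture Can Outpace Each of Its Components

Kim et al. [Ki25] report that a model on its plateau has already learned the best predictor that ignores the context. To allow for this, we add a trainable term $\zeta^\top x_{n+1}$ to the output, with $\zeta(0)=0$. Zhang, Wu and Bartlett [ZWB24] use a linear MLP in a similar way to absorb the mean of the task prior.

Consider the two tasks $w\sim\mathcal N(\pm\mu,\Sigma_0)$, where $\mu\ne0$ and $\Sigma_0\mu=0$. Let $\lambda_1,\dots,\lambda_r$ be the positive eigenvalues of $\Sigma_0$, with $r\ge1$. Each task and their equal mixture have the same second moment, of rank $q=r+1$. All three runs start from the same weights.

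**Theorem 3 (Mixture versus Components).** Define
$$T_{\rm mix}=\int_0^\infty\Big(e^{2|\mu|^2s}+\sum_{i\le r}e^{2\lambda_is}\Big)^{-1/2}ds\;<\;T_{\rm sep}=\int_0^\infty\Big(1+\sum_{i\le r}e^{2\lambda_is}\Big)^{-1/2}ds .$$
On the mixture, the convergence time is $T_{\rm mix}/\alpha+O(\log(1/\alpha))$. On either task alone, for every $T'<T_{\rm sep}$, the loss is at least $\frac12(\operatorname{Tr}\Sigma_0+\sigma^2)-O(\alpha^3)$ until time $T'/\alpha$. If $|\mu|=1$ and every $\lambda_i=1/r$, then $T_{\rm mix}/T_{\rm sep}=O(\log r/r)$ as $r\to\infty$.

The value $\frac12(\operatorname{Tr}\Sigma_0+\sigma^2)$ is the best loss attainable without the context. In contrast, the gains $\beta^\star$ reached on the mixture give loss $\sigma^2/2+O(1/n)$ on each task, by (2) and symmetry. The mixture is faster because telling the two tasks apart is an easy in-context problem. Solving it enlarges the value weight $v$, which all other directions share.

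## 4 Task Diversity Shortens the Plateau of Deep Softmax Transformers

We now allow all the tasks and architectures of Section 2. The loss at zero weights is $\mathcal L(0)=M/2$, and we define the *plateau length* as
$$t_\varepsilon=\inf\{t:\mathcal L(\theta(t))\le\mathcal L(0)-\varepsilon\}.$$
Section 4.1 identifies $t_\varepsilon$ with the blow-up time of a polynomial flow, and Section 4.2 computes that time. The proofs are in Appendix B.

### 4.1 Reduction to a Polynomial Flow

A softmax transformer is not homogeneous in its weights, and its loss has a nonzero Hessian at the origin. The following lemma first eliminates the directions of positive curvature. It combines the classical Lyapunov–Schmidt reduction with the rescaling of [KH25] and a normalized-margin argument in the spirit of [LL20].

**Lemma 1.** Let $\mathcal L\ge0$ be smooth with $\nabla\mathcal L(0)=0$, and let $\nabla^2\mathcal L(0)\succeq0$ have kernel $E$. For small $\vartheta\in E$, let $\eta(\vartheta)$ be the local minimizer of $\mathcal L(\vartheta+\cdot)$ on $E^\perp$ given by the implicit function theorem. Suppose that
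$$\mathcal L(\vartheta+\eta(\vartheta))=\mathcal L(0)-G(\vartheta)+O(|\vartheta|^{p+1})$$
for a homogeneous polynomial $G$ on $E$ of degree $p\ge3$. Then there is an $\varepsilon_0>0$, independent of $\bar\theta$, with the following property. If the solution of $\dot\phi=\nabla G(\phi)$ started at the orthogonal projection of $\bar\theta$ onto $E$ blows up at time $T_*<\infty$, then
$$\lim_{\alpha\to0}\alpha^{p-2}t_\varepsilon=T_*\qquad\text{for every }\varepsilon\in(0,\varepsilon_0].$$

Set $c_n=1$ for linear attention and $c_n=1-1/n$ for softmax attention. Also set
$$\Gamma=\operatorname{diag}(I_d,M),\qquad b_h=\big(\Sigma\mathbf Q_h\mathbf k_h,\ \operatorname{Tr}(\mathbf Q_h^\top\Sigma\mathbf K_h)\big)\in\mathbb R^{d+1}.$$

**Proposition 2.** Lemma 1 applies in each of the following cases.

1. For linear attention, $E$ is the whole parameter space and $G=\sum_h\nu_h^\top b_h$.
2. For softmax attention with $N\ge2$, $E=\{\sum_h\nu_h=0\}$ and $G=c_n\sum_h\nu_h^\top b_h$.
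3. For the single-head softmax model, $E=\{\nu=0\}$ and $G=\frac12nc_n^2\,b^\top\Gamma^{-1}b$.

With small weights, a softmax head averages the context, and this average only adds noise to the prediction. Several heads can cancel the noise by having value weights that sum to zero, a pattern that He et al. [He25] found in trained models. A single head must shrink its value weights instead, which raises the degree of $G$ from three to four.

### 4.2 Main Result: Plateau Length and Optimal Speedup

**Theorem 4 (Plateau Length).** For each architecture below and each task distribution, there is a deterministic $\varepsilon_0>0$ such that the following limits hold for all $\varepsilon\in(0,\varepsilon_0]$.

1. **Any depth, Gaussian initialization.** For a softmax transformer with $N\ge2$, and for every linear transformer,
$$\lim_{\alpha\to0}\alpha\,t_\varepsilon=\frac{\log m+O_{\mathbb P}(1)}{c_n\sqrt{8m}\;\|\Sigma\|_F}.$$
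2. **Single-head softmax model, Gaussian initialization.**
$$\lim_{\alpha\to0}\alpha^2t_\varepsilon=\frac{\log m+O_{\mathbb P}(1)}{4nc_n^2\,m\max\{\sigma_1^2,\ \|\Sigma\|_F^2/M\}}.$$
3. **Single-head softmax model, identity initialization.**
$$\lim_{\alpha\to0}\alpha^2t_\varepsilon=\frac M{nc_n^2}\int_0^\infty\frac{ds}{\operatorname{Tr}(\Sigma e^{2s\Sigma})}.$$

Parts 1 and 2 have the following meaning. For each $\delta>0$ there are $C$ and $m_0$, depending only on $\delta,\Sigma,M,N$, such that for $m\ge m_0$, with probability at least $1-\delta$, the limit exists and the $O_{\mathbb P}(1)$ term has absolute value at most $C$.

The leading term in part 1 does not depend on the depth, the number of heads or the MLP layers. For a mixture as in Definition 1,
$$\|\Sigma\|_F^2=\sum_{k,l}\frac{\pi_k\pi_l}{r_kr_l}\operatorname{Tr}(P_kP_l),$$
and $\operatorname{Tr}(P_kP_l)$ is the sum of the squared cosines of the principal angles between two subspaces. Any alignment between tasks therefore shortens the plateau, even when their subspaces intersect trivially.

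Now divide the plateau length with diversity by the length without it. Part 1, in probability as $m\to\infty$, and part 3 give the ratios
$$\rho_{\rm deep}=\frac1{\sqrt q\,\|\Sigma\|_F},\qquad\rho_{\rm soft}=\frac2q\int_0^\infty\frac{ds}{\operatorname{Tr}(\Sigma e^{2s\Sigma})}.$$

**Theorem 5 (Sharp Acceleration for Softmax Attention).** Let $\operatorname{Tr}\Sigma=1$.

1. **Strict acceleration.** Both ratios decrease strictly under strict majorization, and both are below $1$ unless $\Sigma=P/q$.
2. **Optimal diversity.** Over all mixtures of $K\ge2$ subspaces of equal rank, $\inf\rho_{\rm deep}=1/\sqrt K$ and $\inf\rho_{\rm soft}=1/K$.
3. **Shared-core mixtures.** If the core makes up half of each subspace, then $\rho_{\rm deep}=2\sqrt K/(K+1)$ and $\rho_{\rm soft}\le4/(K+1)$.

The limiting ratio in part 2 of Theorem 4 is also below $1$ when $\Sigma\ne P/q$, because both arguments of the maximum then exceed their values at $P/q$.

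## 5 Conclusion

In the subspace model, overlap between tasks makes the spectrum of the task covariance uneven, and an uneven spectrum accelerates training. We proved this for linear attention and for deep softmax transformers. The optimal gain grows with the number of tasks, at a rate that depends on the architecture and the initialization.

All of our results concern population gradient flow as $\alpha\to0$ with the other parameters fixed, and our transformers have no layer normalization. In Section 4 we determine when the plateau ends, but we do not prove that the flow then reaches a global minimum. The threshold $\varepsilon_0$ there may depend on the architecture, including $m$.

## References

- [BCR98] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
- [CL25] Z.-A. Chen, T. Luo. From condensation to rank collapse: a two-stage analysis of transformer training dynamics. arXiv:2510.06954.
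- [Ga22] S. Garg, D. Tsipras, P. Liang, G. Valiant. What can transformers learn in-context? A case study of simple function classes. NeurIPS, 2022.
- [He25] J. He, X. Pan, S. Chen, Z. Yang. In-context linear regression demystified: training dynamics and mechanistic interpretability of multi-head softmax attention. arXiv:2503.12734.
- [KH25] A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. TMLR, 2025.
- [Ki25] J. Kim, S. Kwon, J. Y. Choi, J. Park, J. Cho, J. D. Lee, E. K. Ryu. Task diversity shortens the in-context learning plateau. TMLR, 2025.
- [Kw26] S. M. Kwon, A. S. Xu, C. Yaras, D. Song, L. Balzano, Q. Qu. The effect of training task diversity on in-context learning through the lens of low-dimensional subspaces. arXiv:2606.06814.
- [LL20] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
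- [MOA11] A. W. Marshall, I. Olkin, B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications.* Springer, 2011.
- [RD26] D. Rawal, M. R. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288.
- [Zh25] Y. Zhang, A. K. Singh, P. E. Latham, A. Saxe. Training dynamics of in-context learning in linear attention. ICML, 2025.
- [Zu25] N. Zucchet, F. D'Angelo, A. Lampinen, S. Chan. The emergence of sparse attention: impact of data distribution and benefits of repetition. NeurIPS, 2025.
- [ZWB24] R. Zhang, J. Wu, P. L. Bartlett. In-context learning of a linear transformer block: benefits of the MLP component and one-step GD initialization. NeurIPS, 2024.

# Appendix

## A Deferred Proofs from Section 3

### A.1 Proof of Proposition 1

Write $x=x_{n+1}$. Let $\hat X$, $\hat w$ and $\hat s$ be the averages over the context of $x_jx_j^\top$, $y_jx_j$ and $y_j^2$. The model is
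$$g=(\hat X\mathbf u+v\hat w)^\top\mathbf K\mathbf Q^\top x+(\hat w^\top\mathbf u+v\hat s)\,\mathbf k^\top\mathbf Q^\top x .\tag{3}$$
At weights of the stated form, $\mathbf u=0$ and $\mathbf Q\mathbf k=0$. Hence $g=v\hat w^\top\mathbf K\mathbf Q^\top x$, and
$$\partial_{\mathbf u}g=\hat X\mathbf K\mathbf Q^\top x,\qquad\partial_{\mathbf k}g=v\hat s\,\mathbf Q^\top x,\qquad\partial_vg=\hat w^\top\mathbf K\mathbf Q^\top x,$$
$$\partial_{\mathbf Q}g=vx(\hat w^\top\mathbf K+\hat s\,\mathbf k^\top),\qquad\partial_{\mathbf K}g=v\hat wx^\top\mathbf Q .$$
Negating all labels preserves the data distribution. It negates $y_{n+1}-g$ and $\hat w$, and it fixes $x$, $\hat X$ and $\hat s$. With $R=\mathbb E[(y_{n+1}-g)x\hat w^\top]$, we therefore get
$$\dot{\mathbf u}=0,\qquad\dot{\mathbf k}=0,\qquad\dot{\mathbf Q}=vR\mathbf K,\qquad\dot{\mathbf K}=vR^\top\mathbf Q,\qquad\dot v=\operatorname{Tr}(R\mathbf K\mathbf Q^\top).$$
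The Gaussian fourth-moment formula gives $\mathbb E[\hat w\hat w^\top]=\frac{n-1}n\Sigma+\frac1n(2\Sigma+MI)=\operatorname{diag}(\gamma_i)$, so $R=\operatorname{diag}(R_i)$. The stated form is thus invariant, and (1) holds. The same moments give the formula for $\mathcal L$. Finally, (1) shows that $v^2-\sum_ia_i$ is constant, and its initial value is $(q-d)\alpha^2$. ∎

### A.2 Proof of Theorem 1

All constants below are independent of $\alpha$ and $\delta$.

**Uniform bounds.** By (1), every $a_i$ stays positive. So does $v$, because $\dot v>0$ whenever $v=0$. We can therefore use the time variable $s=\int_0^tv\,dt'$, in which
$$a_i(s)=\alpha^2\exp\Big(2\sigma_is-2\gamma_i\int_0^s\beta_i\Big)\le\alpha^2e^{2\sigma_is}.\tag{4}$$
The loss is nonincreasing, so (2) gives $\beta_i\le C$ for $i\le q$. For $i>q$ we have $a_i\le\alpha^2$. Hence (2) gives $v^3\le\sum_{i\le q}\beta_i\le C$, and then $a_i\le v^2+d\alpha^2\le C$.

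**Stage I: the plateau.** Let $V(s)=\alpha(\sum_{i\le q}e^{2\sigma_is})^{1/2}$, which is within a constant factor of $\alpha e^{\sigma_1s}$. By (2) and (4), $v\le V$ and $\beta_i\le V^3$ for every $i$. Thus $\int_0^s\beta_i\le CV(s)^3$. Substituting this into (4) and then into (2) yields
$$V^2(1-C_0V^3)\le v^2\le V^2$$
for a constant $C_0$. Choose $c_0\in(0,1)$ with $C_0c_0^3\le\frac12$ and $c_0^3<\frac12\min_{i\le q}\beta_i^\star$, and define $s_0$ by $V(s_0)=c_0$. Up to $s_0$ we have $v\ge V/2$ and $1/v=1/V+O(V^2)$. The flow therefore reaches $s_0$, at time
$$t(s_0)=\int_0^\infty\frac{ds}V-\int_{s_0}^\infty\frac{ds}V+O\Big(\int_0^{s_0}V^2ds\Big)=\frac{T(\Sigma)}\alpha+O(1).\tag{5}$$
At $s_0$, we have $\beta_i<\beta_i^\star/2$ for $i\le q$, $\sum_{i\le q}\beta_i\ge v^3\ge c$, and $\beta_i=O(\alpha^2)$ for $i>q$. By (2), $\mathcal L\le M/2-c$ at this time, and hence at all later times. It follows that $v\sum_i\sigma_ia_i\ge c$, so
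$$c\le v\le C\qquad\text{for all }s\ge s_0.\tag{6}$$

**Stage II: learning the directions in order.** Let $S_j=\log(1/\alpha)/\sigma_{(j)}$, and note that $0\le S_1-s_0\le C$. Equation (1) gives $\frac d{ds}a_i^{-1}=-2\sigma_ia_i^{-1}+2\gamma_iv$. For $i\le q$ this implies $a_i^{-1}\le\alpha^{-2}e^{-2\sigma_is}+C$. Hence $a_i\ge c$ whenever $i\in I_j$ and $s\ge S_j$.

Set $\sigma_{(J+1)}=0$ and $\epsilon_j(s)=\alpha^2e^{2\sigma_{(j+1)}s}$. By (4), $a_i\le\epsilon_j$ for $i\notin I_j$. Define
$$\mathcal E_j=\tfrac12\sum_{i\in I_j}\gamma_i(\beta_i-\beta_i^\star)^2,\qquad A=\sum_{i\in I_j}a_iR_i,\qquad B=\sum_{i\notin I_j}a_iR_i .$$
Since $\dot\beta_i=2v^2a_iR_i+a_i(A+B)$, for $s\ge S_j$ we have
$$\dot{\mathcal E}_j=-2v^2\sum_{i\in I_j}a_iR_i^2-A(A+B)\le-c\,\mathcal E_j+\frac{B^2}4\le-c\,\mathcal E_j+C\epsilon_j^2 .$$
By (6), the same inequality holds for $d\mathcal E_j/ds$ with other constants. As $\epsilon_j$ is nondecreasing, Grönwall's inequality gives
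$$\sqrt{\mathcal E_j(s)}\le C\big(e^{-c(s-S_j)}+\epsilon_j(s)\big)\qquad(s\ge S_j).\tag{7}$$
By (2), $v^3=\sum_{i\in I_j}\beta_i+O(\epsilon_j)$, so $|1/v-1/v_j|$ obeys a bound of the same form. For $j<J$ we have $\epsilon_j(S_{j+1})=1$, so this bound has integral $O(1)$ over $[S_j,S_{j+1}]$. Therefore
$$t(S_{j+1})-t(S_j)=\frac{S_{j+1}-S_j}{v_j}+O(1).\tag{8}$$

**The hitting times.** Let $s_j^\star$ be the value of $s$ at time $t_j(\delta)$. Stage I shows that $s_j^\star\ge s_0$. If $\sigma_i=\sigma_{(j)}$, then (4) gives $\beta_i\le Ce^{2\sigma_i(s-S_j)}$, so $s_j^\star\ge S_j-C$. At $s=S_j+C\log(1/\delta)$, we have $\epsilon_j(s)\to0$ as $\alpha\to0$. For a large enough $C$ and small $\alpha$, (7) then gives $s_j^\star\le S_j+C\log(1/\delta)$. By (6), $t_j(\delta)=t(S_j)+O(\log(1/\delta))$ and $t(S_1)=t(s_0)+O(1)$. Combining these with (5) and (8) proves the theorem. ∎

### A.3 Proof of Theorem 2

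Write $\langle\varphi(x)\rangle=\frac1q\sum_{i\le q}\varphi(q\sigma_i)$, so that $\langle x\rangle=1$. Rescaling $s$ gives
$$\rho_{\rm lin}=\int_0^\infty\langle e^{2sx}\rangle^{-1/2}ds .$$
For $A,B,K>0$, the substitution $z=e^{-Ks}$ gives
$$\int_0^\infty(A+Be^{2Ks})^{-1/2}ds=\frac{\operatorname{arcsinh}\sqrt{A/B}}{K\sqrt A}.\tag{9}$$

**Part 1.** Karamata's inequality [MOA11] states that $\langle\varphi(x)\rangle$ increases strictly under strict majorization when $\varphi$ is strictly convex. Apply it to $e^{2sx}$ for each $s>0$. Every other spectrum of rank $q$ and trace one strictly majorizes that of $P/q$, for which $\rho_{\rm lin}=1$.

**Part 2.** If all ranks equal $r$, then $\Sigma\preceq I/r$ and $q\le Kr$, so $0\le q\sigma_i\le K$. A convex function on $[0,K]$ lies below its chord. Since $\langle x\rangle=1$, this gives
$$\langle\varphi(x)\rangle\le(1-1/K)\,\varphi(0)+\varphi(K)/K .\tag{10}$$
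Taking $\varphi(x)=e^{2sx}$ and applying (9) proves the lower bound.

For sharpness, take $K$ lines spanned by linearly independent unit vectors that all converge to the same vector. Then $q=K$ and $(q\sigma_i)_{i\le q}\to(K,0,\dots,0)$, so (10) becomes an equality in the limit. By Jensen's inequality the integrand is at most $e^{-s}$, and dominated convergence applies.

**Part 3.** Let $D=Kr/q=1+(K-1)\kappa$. The eigenvalues of $\Sigma$ are $1/r$ on the core and $1/(Kr)$ on the rest of its range. Thus $q\sigma_i=K/D$ for a fraction $\kappa$ of the indices, and $q\sigma_i=1/D$ for the others. Rescaling $s$ by $D$ gives the formula. For $K=2$, the substitution $z=e^{-s}$ turns the integral into
$$\int_0^1\frac{z\,dz}{\sqrt{\kappa+(1-\kappa)z^2}}=\frac1{1+\sqrt\kappa}.$$
For general $K$, replacing $e^{2s}$ by $1$ and using (9) gives
$$\rho_{\rm lin}\le\frac{D\operatorname{arcsinh}\sqrt{1/\kappa-1}}{K\sqrt{1-\kappa}}.$$
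The stated dimensions give $1/\kappa=1+K\lceil\log K\rceil$ and $D\to1$, so this bound is $(1+o(1))\log K/(2K)$. Part 2 supplies the matching lower bound. ∎

### A.4 Proof of Theorem 3

The mixture is symmetric, with $\Sigma=\Sigma_0+\mu\mu^\top$. When $\zeta=0$, negating the labels as in Appendix A.1 gives $\dot\zeta=\mathbb E[(y_{n+1}-g)x]=0$. Hence $\zeta$ stays zero, and Theorem 1 gives the first claim.

For a single task, it suffices to treat the mean $+\mu$. Write $w=\mu+\tilde w$. By (3),
$$\mathbb E[g\,x^\top\tilde w\mid w]=(\mathbf u+vw)^\top\mathbf K\mathbf Q^\top\tilde w+\big(w^\top\mathbf u+v(|w|^2+\sigma^2)\big)\mathbf k^\top\mathbf Q^\top\tilde w .$$
Since $|w|^2=|\mu|^2+|\tilde w|^2$ and $\tilde w$ is symmetric, the expectation of this expression is
$$G_0(\theta)=v\operatorname{Tr}(\mathbf Q^\top\Sigma_0\mathbf K)+\mathbf u^\top\Sigma_0\mathbf Q\mathbf k ,$$
where $\theta$ denotes the attention weights. Consequently,
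$$\mathcal L=\tfrac12(\operatorname{Tr}\Sigma_0+\sigma^2)+\tfrac12|\mu-\zeta|^2-G_0(\theta)-(\mu-\zeta)^\top\mathbb E[xg]+\tfrac12\mathbb Eg^2.\tag{11}$$
Here $\mathbb E[xg]$ and $\mathbb Eg^2$ are homogeneous polynomials in $\theta$ of degrees three and six.

The solution of $\dot\phi=\nabla G_0(\phi)$ started at $\bar\theta$ has $\mathbf u=0$, $\mathbf k=e_{d+1}$ and $\mathbf Q=\mathbf K=[e^{s\Sigma_0},0]$, with $\dot s=v=(1+\sum_ie^{2\lambda_is})^{1/2}$. It exists on $[0,T_{\rm sep})$.

As long as $|\theta|\le C\alpha$, (11) gives $|\mu-\zeta|\le|\mu|e^{-t}+O(\alpha^3)$, and therefore $\dot\theta=\nabla G_0(\theta)+O(\alpha^2e^{-t}+\alpha^5)$. The error term integrates to $O(\alpha^2)$ over $[0,T'/\alpha]$. By Grönwall's inequality, $\theta(t/\alpha)/\alpha\to\phi(t)$ uniformly for $t\in[0,T']$. Thus $|\theta|=O(\alpha)$ until time $T'/\alpha$, and (11) gives the second claim.

In the last case, (9) gives $T_{\rm mix}\le\operatorname{arcsinh}(\sqrt r)/\sqrt r$. The inequality $1\le e^{2s/r}$ gives $T_{\rm sep}\ge r/\sqrt{r+1}$. ∎

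## B Deferred Proofs from Section 4

### B.1 Proof of Lemma 1

**Step 1: eliminating the curved directions.** Write $\theta=\vartheta+\eta(\vartheta)+e$ with $\vartheta\in E$ and $e\in E^\perp$, and let $r=|\vartheta|$. Let $H$ be the Hessian at zero restricted to $E^\perp$, and let $2h>0$ be its least eigenvalue. If $E^\perp=\{0\}$, then (12) below is immediate, with $t_0=0$.

The Hessian vanishes on $E$, so $D\eta=O(r)$. The $E^\perp$ component of $\nabla\mathcal L$ vanishes at $\vartheta+\eta(\vartheta)$. Expanding the gradient around that point gives
$$\dot\vartheta=\nabla G(\vartheta)+O\big(r^p+(r+|e|)|e|\big),\qquad\dot e=-He+O\big(r^p+(r+|e|)|e|\big).$$
In a fixed neighborhood of zero, the right derivative of $|e|$ is therefore at most $-h|e|+C_1r^p$, for a constant $C_1>0$.

Let $t_0=(p/h)\log(1/\alpha)$. Since $\phi$ blows up, $r(0)=\alpha|\phi(0)|>0$. While $r\le2r(0)$, we have $|e|=O(\alpha)$ and $|\dot\vartheta|=O(\alpha^2)$. Hence $\vartheta=\alpha\phi(0)+o(\alpha)$ on $[0,t_0]$, and for small $\alpha$,
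$$|e(t_0)|\le O(\alpha^{p+1})+(1+o(1))\frac{C_1}hr(t_0)^p<\frac{2C_1}hr(t_0)^p .$$
The bound $|e|\le(2C_1/h)r^p$ persists until $r$ reaches a small constant $r_0$. Indeed, at equality the left side has derivative at most $-C_1r^p$, whereas the right side has derivative $O(r^{2p-2})=o(r^p)$. From $t_0$ until $r=r_0$, we thus have
$$\dot\vartheta=\nabla G(\vartheta)+O(r^p),\qquad\mathcal L(0)-\mathcal L(\theta)=G(\vartheta)+O(r^{p+1}).\tag{12}$$
Neither $r_0$ nor the constants in (12) depend on $\bar\theta$.

**Step 2: the lower bound.** Fix $T'<T_*$. By (12) and Grönwall's inequality, $\vartheta(t_0+\alpha^{2-p}s)/\alpha\to\phi(s)$ uniformly for $s\in[0,T']$. The weights are therefore $O(\alpha)$ until time $\alpha^{2-p}T'$. This proves $\liminf\alpha^{p-2}t_\varepsilon\ge T_*$ for every $\varepsilon>0$.

**Step 3: the upper bound.** In the time variable $\int|\phi|^{p-2}dt$, the direction $\hat\phi=\phi/|\phi|$ follows gradient ascent for $G$ on the unit sphere, and $\log|\phi|$ has derivative $pG(\hat\phi)$. Since $\phi$ blows up, this time variable tends to infinity and $G(\hat\phi)$ is positive at some time. Hence $G(\hat\phi)$ increases to a positive critical value of $G$ on the sphere.

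A polynomial has finitely many critical values on the sphere, by the semialgebraic Sard theorem [BCR98]. Let $4g_0$ be the least positive one. For $T'$ close to $T_*$ and $\alpha$ small, the margin $\mathfrak m=G(\vartheta/r)$ then exceeds $3g_0$ at time $t_0+\alpha^{2-p}T'$. By (12),
$$\dot r=r^{p-1}\big(p\,\mathfrak m+O(r)\big),\qquad\dot{\mathfrak m}\ge-Cr^{p-1}.$$
Decrease $r_0$, depending only on $g_0$ and the constants in (12). While $\mathfrak m\ge2g_0$ and $r\le r_0$, we then have $\dot r\ge g_0r^{p-1}$, so $\mathfrak m$ decreases by at most $Cr_0/g_0<g_0$. Therefore $\mathfrak m\ge2g_0$ persists, and $r$ reaches $r_0$ within an additional time of at most
$$\frac{(1+o(1))\,(\alpha|\phi(T')|)^{2-p}}{(p-2)g_0}.$$
At that moment, (12) gives $\mathcal L(0)-\mathcal L\ge g_0r_0^p=:\varepsilon_0$. Letting $\alpha\to0$ and then $T'\uparrow T_*$ shows that $\limsup\alpha^{p-2}t_{\varepsilon_0}\le T_*$. ∎

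### B.2 Proof of Proposition 2

On compact parameter sets, each derivative of $g$ in $\theta$ is bounded by a polynomial in the norm of the prompt. Hence $\mathcal L$ is smooth, and we may take expectations of Taylor expansions. Let $g^\circ$ be the output when every $W_Q$ is set to zero, and let $\bar z=\frac1n\sum_{j\le n}z_j$.

**The output without scores.** In $g^\circ$, every attention layer is linear in the tokens. Every MLP layer is a linear map plus $\frac12\psi''(0)W_2(W_1z)^{\odot2}+O(|\theta|^4)$, where the square is entrywise. This nonlinear term already has degree three in $\theta$. Up to degree three, $g^\circ$ is therefore a linear function of the context tokens plus a function of $x_{n+1}$. Our assumptions give $\mathbb E[y_{n+1}\mid z_1,\dots,z_n]=0$ and $\mathbb E[y_{n+1}\mid x_{n+1}]=0$. Thus $\mathbb E[y_{n+1}g^\circ]=O(|\theta|^4)$.

**The contribution of the scores.** Let $\hat C=\frac1n\sum_{j\le n}z_jz_j^\top$ for linear attention, and subtract $\bar z\bar z^\top$ for softmax attention. Expand $a_{ij}$ to first order in the scores. A head then differs from its value at $W_Q=0$ by $W_V^\top\hat CW_KW_Q^\top z_i+O(|\theta|^5)$. Every layer and its Jacobian are within $O(|\theta|)$ of the identity, so
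$$g=g^\circ+\sum_h\nu_h^\top\hat CW_{K,h}\mathbf Q_h^\top x_{n+1}+O(|\theta|^4),$$
where $\hat C$ is computed from the input tokens. Given $f$, the context and the query are independent, and
$$\mathbb E[y_{n+1}x_{n+1}\mid f]=w_f,\qquad\mathbb E[\hat C\mid f]=c_n\begin{pmatrix}I&w_f\\w_f^\top&\mathbb E[y_1^2\mid f]\end{pmatrix}.$$
The diagonal blocks contribute terms that are odd in $f$, and these have mean zero. The off-diagonal blocks contribute $c_n\nu_h^\top b_h$. Hence
$$\mathcal L=\frac M2-c_n\sum_h\nu_h^\top b_h+\frac12\mathbb Eg^2+O(|\theta|^4).\tag{13}$$

**The three cases.** For linear attention, $g=O(|\theta|^2)$, which proves part 1.

For softmax attention, $g=(\sum_h\nu_h)^\top\bar z+O(|\theta|^2)$ and $\mathbb E[\bar z\bar z^\top]=\Gamma/n\succ0$. The Hessian is thus positive semidefinite with kernel $E=\{\sum_h\nu_h=0\}$, and $\mathbb Eg^2=O(|\theta|^4)$ on $E$. For $\vartheta\in E$, both $\eta(\vartheta)$ and $\nabla\mathcal L(\vartheta)$ are $O(|\vartheta|^2)$. Therefore $\mathcal L(\vartheta+\eta(\vartheta))=\mathcal L(\vartheta)+O(|\vartheta|^4)$, and (13) proves part 2.

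For the single-head model, $g$ is exactly linear in $\nu$, so
$$\mathcal L=\frac M2-\nu^\top\big(c_nb+O(|\vartheta|^4)\big)+\frac12\nu^\top\big(\Gamma/n+O(|\vartheta|^2)\big)\nu .$$
Minimizing over $\nu$ proves part 3. ∎

### B.3 Proof of Theorem 4

By Lemma 1 and Proposition 2, it suffices to find the blow-up time of $\dot\phi=\nabla G(\phi)$. For one head, let $\mathcal J$ be the Jacobian of $b$ with respect to $(\mathbf Q,\mathbf K,\mathbf k)$. Then
$$\mathcal J^\top(\mathbf u,v)=\big(\Sigma(v\mathbf K+\mathbf u\mathbf k^\top),\ v\Sigma\mathbf Q,\ \mathbf Q^\top\Sigma\mathbf u\big).\tag{14}$$

**Identity initialization.** Here $\nabla G=nc_n^2\mathcal J^\top\Gamma^{-1}b$. By (14), the solution is $\mathbf k=e_{d+1}$ and $\mathbf Q=\mathbf K=[e^{s\Sigma},0]$, with $\dot s=(nc_n^2/M)\operatorname{Tr}(\Sigma e^{2s\Sigma})$. Integrating proves part 3.

For Gaussian initialization, we show that the flow starts close to an unstable equilibrium, and we compute the time it takes to leave it.

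**Step 1: normalization.** Divide the initial point by $\sqrt m$, and drop the prefactor $c_n$ or $nc_n^2$ from $G$. By homogeneity, this multiplies the blow-up time by $c_n\sqrt m$ in the cubic case and by $nc_n^2m$ in the quartic case.

Discard the coordinates on which $G$ does not depend, since they do not move. What remains of each head is $2q+1$ vectors in $\mathbb R^m$, namely $\mathbf k$ and the first $q$ rows of $\mathbf Q$ and $\mathbf K$. In the cubic case, $q+1$ value weights also remain. Collect the vectors of all heads in $\chi$ and the value weights in $\nu$. Stack $b$ and $\mathcal J$ accordingly, and restrict $\Sigma$ and $\Gamma$ to the remaining coordinates.

Let $\Omega$ act on each head by $\sqrt2\operatorname{diag}(\Sigma,\|\Sigma\|_F)$. By (14), $\mathcal J\mathcal J^\top$ is a linear function of the Gram matrices of the heads' vectors. If these Gram matrices are identities, then
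$$|\mathcal J^\top\nu|^2=2\sum_h\big(|\Sigma\mathbf u_h|^2+v_h^2\|\Sigma\|_F^2\big),$$
which means that $\mathcal J\mathcal J^\top=\Omega^2$.

**Step 2: an almost linear system.** In the cubic case, $\nu$ lies in a space $\mathcal V$, which is either the whole space or $\{\sum_h\nu_h=0\}$. The projector $\Pi$ onto $\mathcal V$ commutes with $\Omega$, and the flow is $\dot\nu=\Pi b$, $\dot\chi=\mathcal J^\top\nu$. Set
$$X=(X_1,X_2)=(\Omega\nu,\Pi b)\in\mathcal V^2,\qquad A=\begin{pmatrix}0&\Omega\\\Omega&0\end{pmatrix},\qquad\omega=\sqrt2\,\|\Sigma\|_F .$$
The largest eigenvalue of $A$ on $\mathcal V^2$ is $\omega$. Moreover, $G=\langle\Omega^{-1}X_1,X_2\rangle$ is a quadratic form in $X$ that equals $|X|^2/(2\omega)$ on the top eigenspace.

In the quartic case, the flow is $\dot\chi=\mathcal J^\top\Gamma^{-1}b$. Set
$$X=\Gamma^{-1/2}b,\qquad A=\Gamma^{-1}\Omega^2,\qquad\omega=2\max\{\sigma_1^2,\|\Sigma\|_F^2/M\}.$$
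Again $A$ is symmetric with largest eigenvalue $\omega$, and now $G=|X|^2/2$.

In both cases, $\dot b=\mathcal J\dot\chi$ gives
$$\dot X=(A+F(t))X,\qquad\|F\|\le C\|\mathcal J\mathcal J^\top-\Omega^2\|,\qquad|\dot\chi|\le C|X|,\tag{15}$$
with $C$ independent of $m$.

**Step 3: the initial conditions.** Let $X_{\rm top}$ be the projection of $X(0)$ onto the top eigenspace of $A$. Given $\delta>0$, there is a constant $B$ such that the following hold with probability at least $1-\delta$ for all large $m$:

- every Gram matrix is within $B/\sqrt m$ of the identity;
- $|X(0)|\le B/\sqrt m$;
- $|X_{\rm top}|\ge1/(B\sqrt m)$.

The first two follow from Chebyshev's inequality, since the entries involved have second moments $O(1/m)$. For the third, condition on $\chi$ in the cubic case. In the quartic case, condition on $\mathbf Q$, whose first row has norm at least $\frac12$ with probability tending to one. In either case, the component of $X(0)$ along some fixed unit top eigenvector is then Gaussian with standard deviation at least $c/\sqrt m$. Its density is at most $C\sqrt m$, which gives the claim. We work on this event from now on, and constants may depend on $B$.

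**Step 4: growth and blow-up.** Let $t_1=\omega^{-1}\log(c_1\sqrt m)$ for a small constant $c_1>0$. Consider times $t\le t_1$ up to which $\int_0^t\|F\|\le1$ and $|\chi-\chi(0)|\le1$. At these times, (15) gives in turn
$$|X|\le\frac{Ce^{\omega t}}{\sqrt m},\qquad|\chi-\chi(0)|\le\frac{Ce^{\omega t}}{\sqrt m},\qquad\|F\|\le C\Big(\frac1{\sqrt m}+|\chi-\chi(0)|\Big)\le\frac{Ce^{\omega t}}{\sqrt m}.$$
Thus $\int_0^t\|F\|$ and $|\chi-\chi(0)|$ are at most $Cc_1$, which is less than $1$ for small $c_1$. By continuity, the solution exists and satisfies these bounds on all of $[0,t_1]$. Duhamel's formula gives
$$|X(t_1)-e^{t_1A}X(0)|\le\int_0^{t_1}e^{\omega(t_1-t)}\|F\|\,|X|\,dt\le Cc_1^2 .$$
As $m\to\infty$, we also have $e^{t_1A}X(0)=c_1\sqrt m\,X_{\rm top}+o(1)$, and the first term has norm between $c_1/B$ and $c_1B$. By Step 2, $G\ge c\,c_1^2-Cc_1^3-o(1)$ at time $t_1$.

Fix $c_1$ small enough that this lower bound is a positive constant for large $m$. The norm $|\phi(t_1)|$ of the remaining coordinates is bounded above and below by constants. The margin $G(\phi)/|\phi|^p$ is nondecreasing, so for $t\ge t_1$,
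$$\frac d{dt}|\phi|=\frac{p\,G(\phi)}{|\phi|}\ge c\,|\phi|^{p-1}.$$
The blow-up time therefore lies in $[t_1,t_1+C]$, and so it equals $(\log m+O(1))/(2\omega)$. Undoing the normalization of Step 1 proves parts 1 and 2. ∎

### B.4 Proof of Theorem 5

In the notation of Appendix A.3,
$$\rho_{\rm deep}=\langle x^2\rangle^{-1/2},\qquad\rho_{\rm soft}=2\int_0^\infty\langle xe^{2sx}\rangle^{-1}ds .$$
The functions $x^2$ and $xe^{2sx}$, for $s>0$, are strictly convex on $[0,\infty)$. Part 1 follows from Karamata's inequality.

By (10), $\langle x^2\rangle\le K$ and $\langle xe^{2sx}\rangle\le e^{2Ks}$, which gives the lower bounds in part 2. The converging lines of Appendix A.3 attain both bounds in the limit. Dominated convergence applies because $\langle xe^{2sx}\rangle\ge e^{2s}$.

In part 3, $\kappa=1/(K+1)$ and $D=2K/(K+1)$. Hence $\langle x^2\rangle=(\kappa K^2+1-\kappa)/D^2=K/D^2$, which gives the value of $\rho_{\rm deep}$. Keeping only the contribution of the core to $\langle xe^{2sx}\rangle$ gives $\rho_{\rm soft}\le D^2/(\kappa K^2)=4/(K+1)$. ∎
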